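\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\last}{\mathrm{end}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Stochastic Linesearch Methods for Nonconvex Composite Problems:\\ The Exact Worth of Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic linesearch method differentiates each sampled function once and evaluates it at a few further points. The method \textbf{SLAM} of Wang, Shanbhag and Xie finds an $\epsilon$-stationary point in this way with $\mathcal O(\epsilon^{-4})$ samples, an order that is attainable with no function values at all. We determine what the function values can achieve. For composite problems in $\R^n$ with $L$-smooth samples, gradient variance $\sigma^2$ and initial gap $\Delta$, the minimax number of oracle calls with at most one gradient per sample is
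\[
\Theta\left(\min\left\{\sqrt n\,L\Delta\sigma\,\epsilon^{-3},\ L\Delta\sigma^2\epsilon^{-4}\right\}\right).
\]
More generally, we identify up to universal constants all sufficient budgets of $S$ gradients and $V$ function values. Between its two ends, the optimal trade-off is $SV\asymp nL^2\Delta^2\sigma^2\epsilon^{-6}$. A linesearch method that uses none of $L,\sigma,\Delta$ attains the optimal order in $n$ and $\epsilon$. The lower bound covers all randomized methods and every dimension $n\gtrsim\log^2(L\Delta/\epsilon^2)$.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \phi(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\E[F(x,\xi)],
\end{equation}
in which $r$ is a known convex function and each sampled function $F(\bullet,\xi)$ is smooth but possibly nonconvex. The Stochastic LineseArch Method (\textbf{SLAM}) of Wang, Shanbhag and Xie \cite{WSX25}, like the earlier scheme of Vaswani et al.\ \cite{Vaswani}, computes one gradient of each sampled function and then evaluates that same function at trial points. By \cite{WSX26}, it drives the expected proximal-gradient residual below $\epsilon$ with $\mathcal O(\epsilon^{-4})$ samples, even when $\nabla f$ is unbounded and $r$ is not Lipschitz. A tuned constant stepsize gives the same order \cite{GLZ}, so in these guarantees the function values only remove the need for tuning. This leaves two questions. (i) \underline{\em Optimality:} is $\epsilon^{-4}$ the best order for methods that use the oracle in this way? (ii) \underline{\em Worth of function values:} how many gradients can a given number of function values save?

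This paper answers both. Let $L$, $\sigma^2$ and $\Delta$ bound the smoothness, the gradient variance and the initial gap. Theorem~\ref{thm:main} states that $S$ gradients, at most one per sample, and $V$ function values suffice if and only if
\begin{equation}\label{eq:B}
\mathcal B(S,V)\triangleq\frac{\epsilon^3}{L\Delta\sigma}\,\max\left\{\frac{\epsilon}{\sigma}\,S,\ \sqrt{\frac{SV}{n}},\ \frac Vn\right\}\ \gtrsim\ 1 .
\end{equation}
No logarithmic factor is lost, and the statement holds for small $\epsilon$ in every dimension $n\gtrsim\log^2(L\Delta/\epsilon^2)$. In particular, the order $\epsilon^{-4}$ is optimal exactly when $n\gtrsim\sigma^2/\epsilon^2$. Below this threshold, the optimal order is $\sqrt n\,\epsilon^{-3}$. This is smaller than what gradients alone ($\epsilon^{-4}$) or function values alone ($n\epsilon^{-3}$) can achieve. Theorem~\ref{thm:upper} attains it with a variant of \textbf{SLAM} that needs no problem constants and no assumptions beyond those of \cite{WSX26}.

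When a sample may be differentiated twice at unit cost, recursive variance reduction \cite{SARAH,SPIDER} needs only $\mathcal O(\epsilon^{-3})$ calls, and we do not improve on that. Our gradient estimator is a finite-difference form of this recursion; see \cite{SPIDER,Ji} for purely zeroth-order forms and \cite{VAMO} for another combination of the two kinds of calls. Arjevani et al.\ \cite{Arjevani} prove lower bounds of order $\epsilon^{-4}$ and $\epsilon^{-3}$, but their samples are not uniformly smooth, and they leave the single-query case open even under mean-squared smoothness. For uniformly smooth samples, Peng, Tang and Jia \cite{Peng} settle the finite-sum problem, and Chen et al.\ \cite{Chen} prove an $\epsilon^{-3}$ bound, up to a logarithm, in dimension polynomial in $1/\epsilon$. Lower bounds for oracles that return only function values appear in \cite{Xia,Zhang}. We know of no earlier lower bound for the mixed regime in \eqref{eq:B}.

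The main difficulty is the dimension. To obtain the factor $\sqrt n$, one needs about $\sqrt n/\epsilon$ consecutive stages in $\R^n$, each hiding a vector with $\Omega(n)$ coordinates. The chains in \cite{Peng,Chen} give each stage its own variables and thus cannot be used. We build a chain of $T$ stages that all share one block of variables, directed by $2\log_2T$ small blocks, while the smoothness constant and the decrease per stage stay bounded.

\medskip
\noindent\textbf{Use of AI.} This manuscript, including its proofs, was produced by an AI system (Claude).

\medskip
\noindent\textbf{Notation.} The symbol $\|\bullet\|$ stands for the Euclidean or operator norm, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The value of $C$ may change between occurrences.

\section{Assumptions and Algorithm}

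We work in the setting of \cite{WSX26} and write $g\triangleq\nabla f$.

\begin{assumption}\label{a1}
The function $r:\R^n\to(-\infty,\infty]$ is proper, closed and convex, and $f$ is continuously differentiable on an open convex set $\mathcal D\supseteq\dom(r)$. The starting point $x_0\in\dom(r)$ satisfies $\phi(x_0)-\inf\phi\le\Delta$. \hfill$\Box$
\end{assumption}

\begin{assumption}\label{a2}
Each $F(\bullet,\xi)$ is continuously differentiable on $\mathcal D$, with an $L$-Lipschitz gradient on $\dom(r)$. \hfill$\Box$
\end{assumption}

\begin{assumption}\label{a3}
At each $x\in\dom(r)$, we have $\E[F(x,\xi)]=f(x)$, $\E[\nabla F(x,\xi)]=g(x)$ and $\E\|\nabla F(x,\xi)-g(x)\|^2\le\sigma^2$. \hfill$\Box$
\end{assumption}

Stationarity is measured by the residual
\[
G_t(x)\triangleq\tfrac1t\big(x-\prox_{tr}(x-tg(x))\big),\qquad \prox_{tr}(x)\triangleq\operatorname*{argmin}_{y}\big\{r(y)+\tfrac1{2t}\|y-x\|^2\big\},
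\]
which equals $g(x)$ for every $t>0$ when $r\equiv0$.

\begin{definition}[Methods and their costs]\label{def:model}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ samples. A \emph{method} knows $r,x_0,L,\sigma,\Delta,\epsilon$, and learns about $F$ and the samples only through oracle calls. A call names an index $l$ and a point $x\in\dom(r)$, and requests either $F(x,\xi_l)$ or $\nabla F(x,\xi_l)$. The calls, the decision to stop and the output $\hat x\in\dom(r)$ are measurable functions of a random seed and of the earlier answers, defined for every sequence of answers.

A gradient call is \emph{first} if its sample has not been differentiated before, and \emph{repeated} otherwise. Let
\[
\mathsf S\triangleq\#\{\text{first gradients}\},\qquad \mathsf V\triangleq\#\{\text{function values}\}+n\cdot\#\{\text{repeated gradients}\}.
\]
A pair $(S,V)$ is \emph{$\epsilon$-sufficient} if some method satisfies $\E[\mathsf S]\le S$, $\E[\mathsf V]\le V$ and $\E\|G_{1/L}(\hat x)\|\le\epsilon$ on every problem obeying Assumptions~\ref{a1}--\ref{a3}. \hfill$\Box$
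\end{definition}

Neither \textbf{SLAM} nor our algorithm repeats a gradient. We admit repeated gradients, at roughly the price of a finite-difference approximation, so that the lower bound applies to every method.

To describe the algorithm, we may suppose that $\dom(r)$ contains a ball. Otherwise we restrict the problem to the affine hull of $\dom(r)$, which preserves $G_t$ and increases none of $n,L,\sigma$. Given $x\in\dom(r)$ and $\mu>0$, shrink this ball homothetically towards $x$ until it lies within distance $\mu$ of $x$. By convexity it remains in $\dom(r)$. Let $\nabla^\mu F(x,\xi)\in\R^n$ collect the difference quotients of $F(\bullet,\xi)$ across its $n$ axis-parallel diameters. Each coordinate costs two function values, and the mean value theorem gives
\begin{equation}\label{eq:fd}
\|\nabla^\mu F(x,\xi)-\nabla F(x,\xi)\|\le L\mu\sqrt n .
\end{equation}

The algorithm keeps an estimate $v_k$ of $g(x_k)$ and runs in periods of length $m$. At the start of a period, $v_k$ is a mini-batch gradient. At any other iteration we put $\delta_k\triangleq\|x_k-x_{k-1}\|$ and, for a parameter $\eta>0$,
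\[
B_k\triangleq\lceil nm\,\delta_k^2/\eta^2\rceil,\qquad \mu_k\triangleq\min\{\delta_k,\eta/m\}/\sqrt n .
\]
We draw $B_k$ fresh samples $\xi_b$ and independent uniform coordinates $i_b\in\{1,\dots,n\}$, and set
\begin{equation}\label{eq:track}
v_k\triangleq v_{k-1}+\frac n{B_k}\sum_{b=1}^{B_k}\big[\nabla^{\mu_k}F(x_k,\xi_b)-\nabla^{\mu_k}F(x_{k-1},\xi_b)\big]_{i_b}\,\mathbf e_{i_b},
\end{equation}
with $v_k\triangleq v_{k-1}$ if $\delta_k=0$. Each of these samples costs four function values and no gradient.

For the linesearch, let $\tilde f_k$ be the average of $\bar N$ fresh sampled functions, and define
\[
\tilde\phi_k(x)\triangleq\tilde f_k(x)+\big(v_k-\nabla\tilde f_k(x_k)\big)^{\!\top}x+r(x),\qquad p_k(t)\triangleq\prox_{tr}(x_k-tv_k)-x_k .
\]
A stepsize $t$ is accepted when
\begin{equation}\label{eq:armijo}
\tilde\phi_k(x_k+p_k(t))-\tilde\phi_k(x_k)\le-\frac\alpha t\|p_k(t)\|^2 .
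\end{equation}

\begin{algorithm}[H]
\caption{\textbf{SLAM} with gradient tracking by function values}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\dom(r)$; $\alpha,\beta\in(0,1)$; $s,\eta>0$; positive integers $K,m,N,\bar N$.
\For{$k=0,1,\dots,K-1$}
\If{$m$ divides $k$}
\State Let $v_k$ be the average gradient at $x_k$ of $N$ fresh samples, and set $t_k\gets s$;
\Else
\State Compute $v_k$ from \eqref{eq:track}, and set $t_k\gets t_{k-1}$;
\EndIf
\State Draw $\bar N$ fresh samples and form $\tilde\phi_k$;
\While{\eqref{eq:armijo} fails at $t=t_k$}
\State $t_k\gets\beta t_k$;
\EndWhile
\State $x_{k+1}\gets x_k+p_k(t_k)$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Role of the period]
The length $m$ selects a point on the trade-off curve. Doubling it halves the number of large gradient batches and doubles the size of the batches in \eqref{eq:track}.
\end{remark}

\section{Convergence analysis}

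Throughout this section Assumptions~\ref{a1}--\ref{a3} hold, and
\[
\bar t\triangleq\frac{2(1-\alpha)}L,\qquad c\triangleq\min\{s,\beta\bar t\},\qquad \mathcal T\triangleq\{s\beta^j \mid j=0,1,\dots,\ s\beta^j>\bar t\},\qquad J\triangleq|\mathcal T|.
\]
We also write $e_k\triangleq v_k-g(x_k)$ and $\hat G_k\triangleq-p_k(s)/s$. The first lemma is standard.

\begin{lemma}[Proximal steps]\label{lem:prox}
Let $x\in\dom(r)$, $v\in\R^n$ and $p(t)\triangleq\prox_{tr}(x-tv)-x$ for $t>0$. Then
\begin{enumerate}[label=(\roman*),nosep]
\item $v^\top p(t)+r(x+p(t))-r(x)\le-\|p(t)\|^2/t$;
\item $\|p(t)\|$ is nondecreasing in $t$, and $\|p(t)\|/t$ is nonincreasing;
\item $p(t)/t$ is a $1$-Lipschitz function of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \cite[Theorems 6.39, 10.9 and 6.42]{Beck}.
\end{proof}

\begin{lemma}[Tracking error]\label{lem:track}
For every $k$, $\ \E\|e_k\|^2\le 2\sigma^2/N+26L^2\eta^2$.
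\end{lemma}
\begin{proof}
Consider one update \eqref{eq:track} with $\delta_k>0$, and condition on the past. Let $X(\xi)$ denote the vector in square brackets. By \eqref{eq:fd} and the choice of $\mu_k$,
\[
\|X(\xi)\|\le3L\delta_k,\qquad \big\|\E[X(\xi)]-\big(g(x_k)-g(x_{k-1})\big)\big\|\le 2L\eta/m .
\]
The vector $n[X(\xi_b)]_{i_b}\mathbf e_{i_b}$ has mean $\E[X(\xi)]$ and second moment $n\E\|X(\xi)\|^2\le9nL^2\delta_k^2$. Hence $e_k-e_{k-1}$ is the sum of a vector of norm at most $2L\eta/m$ and a martingale difference with second moment at most $9nL^2\delta_k^2/B_k\le9L^2\eta^2/m$.

A period starts with a centered error of second moment at most $\sigma^2/N$ and contains fewer than $m$ updates. Therefore $\E\|e_k\|^2\le2(\sigma^2/N+9L^2\eta^2)+2(2L\eta)^2$.
\end{proof}

The accepted stepsize depends on the batch that tests it. As in \cite[Lemma 3]{WSX26}, we handle this by summing the sampling error over a finite grid of stepsizes.

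\begin{lemma}[Descent]\label{lem:descent}
Every $t\le\bar t$ satisfies \eqref{eq:armijo}. Thus $c\le t_k\le s$, and an iteration tests at most $J+1$ stepsizes. Moreover,
\[
\phi(x_{k+1})-\phi(x_k)\le-\frac{\alpha c}2\|\hat G_k\|^2+\frac s\alpha\big(\|e_k\|^2+Z_k^2\big),
\]
where $\E[Z_k^2]\le (J/\bar N)\min\{4\sigma^2,\ Ls\sigma\,\E\|\hat G_k\|\}$.
\end{lemma}
\begin{proof}
Let $A(p)\triangleq f(x_k+p)-f(x_k)-g(x_k)^\top p$, and define $\tilde A(p)$ in the same way from $\tilde f_k$. With $M(p)\triangleq v_k^\top p+r(x_k+p)-r(x_k)$,
\[
\tilde\phi_k(x_k+p)-\tilde\phi_k(x_k)=\tilde A(p)+M(p),\qquad \phi(x_k+p)-\phi(x_k)=A(p)+M(p)-e_k^\top p .
\]
Take $p=p_k(t)$. Both $A(p)$ and $\tilde A(p)$ are at most $L\|p\|^2/2$. If $t\le\bar t$, Lemma~\ref{lem:prox}(i) then bounds both $\tilde A(p)+M(p)$ and $A(p)+M(p)$ by $-\alpha\|p\|^2/t$. This proves the claims about the stepsize.

Define $Z_k\triangleq\max_{t\in\mathcal T}|A(p_k(t))-\tilde A(p_k(t))|/\|p_k(t)\|$, reading $0/0$ and an empty maximum as $0$. Whether $t_k\le\bar t$ or $t_k\in\mathcal T$, the accepted step $p=p_k(t_k)$ satisfies
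\[
\phi(x_{k+1})-\phi(x_k)\le-\frac\alpha{t_k}\|p\|^2+(\|e_k\|+Z_k)\|p\|\le-\frac\alpha{2t_k}\|p\|^2+\frac{t_k}\alpha\big(\|e_k\|^2+Z_k^2\big).
\]
By Lemma~\ref{lem:prox}(ii), $\|p\|^2/t_k\ge c\|\hat G_k\|^2$, which gives the descent inequality.

Now condition on $(x_k,v_k)$ and fix $t\in\mathcal T$. Then $p=p_k(t)$ is deterministic, $\|p\|\le s\|\hat G_k\|$, and
\[
A(p)-\tilde A(p)=\int_0^1Y(u)^\top p\,du,\qquad Y(u)\triangleq\nabla(f-\tilde f_k)(x_k+up)-\nabla(f-\tilde f_k)(x_k).
\]
The vector $Y(u)$ is an average of $\bar N$ independent centered vectors. Each has second moment at most $\min\{2\sigma,Lu\|p\|\}^2\le\min\{4\sigma^2,2\sigma Lu\|p\|\}$. Applying Jensen's inequality to the integral and summing over $t\in\mathcal T$ bounds $\E[Z_k^2]$ as claimed.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $R_K$ be uniform on $\{0,\dots,K-1\}$ and independent of the run of Algorithm~\ref{alg}, and let
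\[
\mathcal E\triangleq\frac{L\Delta}K+\frac{\sigma^2}N+L^2\eta^2+\frac{J^2\sigma^2}{\bar N^2}.
\]
There is a constant $\Gamma\ge1$, depending only on $\alpha$, $\beta$ and $Ls$, for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\E\|G_s(x_{R_K})\|^2\le\Gamma\mathcal E$.
\item The linesearches use $K\bar N$ gradients and at most $(J+2)K\bar N$ function values. The estimates $v_k$ use $N\lceil K/m\rceil$ gradients and, in expectation, at most $4K\big(1+\Gamma nm\mathcal E/(L\eta)^2\big)$ function values (none if $m=1$). No gradient is repeated.
\item Take $N=K$, $\bar N=\lceil\sqrt K\rceil$, $\eta=K^{-1/2}$ and $m=\lceil\sqrt{K/n}\rceil$. For any fixed $s,\alpha,\beta$, a budget $K=\mathcal O(\epsilon^{-2})$ gives $\E\|G_s(x_{R_K})\|\le\epsilon$. The expected numbers of oracle calls and of samples are
\[
\mathcal O\big(\min\{\sqrt n\,\epsilon^{-3},\ \epsilon^{-4}\}\big),
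\]
with constants independent of $n$ and $\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X\triangleq K^{-1}\sum_{k<K}\E\|\hat G_k\|^2$. Summing Lemma~\ref{lem:descent} over $k$ and using Lemma~\ref{lem:track} shows that $X$ is finite and that
\[
X\le\frac{2\Delta}{\alpha cK}+\frac{2s}{\alpha^2c}\left(\frac{2\sigma^2}N+26L^2\eta^2+\frac{JLs\sigma}{\bar N}\sqrt X\right).
\]
An inequality $X\le a+b\sqrt X$ implies $X\le2a+b^2$. Since $Lc$ and $s/c$ depend only on $\alpha,\beta,Ls$, the ratio $X/\mathcal E$ is bounded in terms of these three numbers.

Part (i) now follows from $\|G_s(x_k)\|\le\|\hat G_k\|+\|e_k\|$, which is Lemma~\ref{lem:prox}(iii). Part (ii) follows from $\delta_{k+1}\le s\|\hat G_k\|$, which gives $\sum_k\E[B_k]\le K(1+nms^2X/\eta^2)$.

In part (iii), $\mathcal E\le(L\Delta+L^2+(1+J^2)\sigma^2)/K$, so $K=\mathcal O(\epsilon^{-2})$ suffices and $\mathcal E/(L\eta)^2=\mathcal O(1)$. If $n\ge K$, then $m=1$ and (ii) gives $\mathcal O(K^2)$ calls. If $n<K$, then $\sqrt{K/n}\le m\le2\sqrt{K/n}$ and (ii) gives $\mathcal O(\sqrt nK^{3/2})$ calls.
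\end{proof}

\section{Lower bound and exact complexity}

The hard problems have $r\equiv0$ and $x_0=0$. We first construct a function of many scalar entries, then embed it in $\R^n$, and finally bound the information carried by each call.

Several ingredients are borrowed. Flat gates and the radial map come from Carmon et al.\ \cite{Carmon}. Hiding a weak signal in dense noise at each stage comes from \cite{Peng}, and noise is localized by weights that sum to one in \cite{Chen}. The recursion that reuses variables resembles Bennett's pebbling strategy \cite{Bennett}, and Lemma~\ref{lem:stage} is in the spirit of lower bounds for adaptive sensing \cite{ACD}.

\subsection{A long chain with few registers}

A \emph{chain of depth $0$} is a single real entry, called a \emph{leaf} and assigned to register $0$. A \emph{chain of depth $j\ge1$} is a vector
\[
\ba=(\ba',\,y,\,\ba'',\,z),
\]
where $\ba'$ and $\ba''$ are chains of depth $j-1$ whose entries keep their registers. The entries $y$ and $z$ are called \emph{keys} and are assigned to registers $2j-1$ and $2j$. A chain of depth $j$ thus has $2^j$ leaves and fewer than $3\cdot2^j$ entries, but only $2j+1$ registers. We denote its $t$-th leaf by $a^{(t)}$ and its last entry by $\ba_\last$.

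Let $\lambda_j\triangleq(3/2)^j$, and give register $\pi$ the \emph{radius} $\varrho_\pi\triangleq\lambda_{\lceil\pi/2\rceil}$. Put $D_0\triangleq4$ and $D_j\triangleq2D_{j-1}+8\lambda_j$, so that $D_j\le28\cdot2^j$. Fix a nondecreasing $C^\infty$ function $\Phi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, and let $\Psi(a)\triangleq\Phi(a-\frac14)$. Define $P_0(a)\triangleq2+a$ and
\begin{equation}\label{eq:P}
\begin{aligned}
P_j(\ba)\triangleq{}&(1-\Psi(y))\,P_{j-1}(\ba')+\Psi(y)\big(D_{j-1}+P_{j-1}(\ba'')\big)+\lambda_jU(\ba),\\
U(\ba)\triangleq{}&(2+y)\big[\Phi(y)+(1-\Phi(y))\Psi(\ba'_\last)\big]+(2+z)\Psi(y)\Psi(\ba''_\last).
\end{aligned}
\end{equation}

To increase $P_j$, one first completes $\ba'$, which releases $y$. The key $y$ then holds itself in place and hands the shared registers to $\ba''$, while the term $D_{j-1}$ compensates for the loss of $P_{j-1}(\ba')$. Completing $\ba''$ releases $z$. The ratio $3/2$ exceeds $\sqrt2$, which will keep the curvature bounded, and is less than $2$, which keeps $D_j$ proportional to the number of leaves.

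Each leaf also has a weight $w_t(\ba)$. At depth $0$ the weight is $1$. At depth $j$, the weights of the leaves of $\ba'$ are multiplied by $1-\Psi(y)$, and those of $\ba''$ by $\Psi(y)$. The weights are nonnegative, sum to one and depend only on the keys. The function
\[
P_j^\circ(\ba)\triangleq P_j(\ba)-\sum_tw_t(\ba)\,a^{(t)}
\]
obeys the recursion \eqref{eq:P} with $P_0^\circ\equiv2$. Finally, $\ba^{<t}$ denotes $\ba$ with leaf $t$ and all later entries replaced by $0$.

\begin{lemma}[Properties of the chain]\label{lem:chain}
Let $\ba$ be a chain of depth $j$ with entries in $[-2,2]$.
\begin{enumerate}[label=(\roman*)]
\item $0\le P_j(\ba)\le D_j$.
\item If $\ba_\last<\frac34$, then $P_j$ has a \emph{witness} at $\ba$. This is an entry $a_i\le\frac34$ such that $\partial_iP_j(\ba)$ is at least the radius of its register, while $\partial_{i'}P_j(\ba)=0$ for every other entry $i'$ of that register.
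\item If leaf $t$ and all later entries are less than $\frac14$, then $P_j^\circ$ and all the weights take the same values at $\ba$ and at $\ba^{<t}$. Moreover, $w_{t'}(\ba)=0$ for $t'>t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is proved by induction on $j$. Part (i) follows from $0\le U\le8$.

For (ii), we prove the claim for $P_j(\ba)+\omega\Psi(\ba_\last)$ with an arbitrary $\omega\ge0$. At depth $0$ the derivative is at least $1$. Let $j\ge1$. The keys $y$ and $z$ are alone in their registers. By (i), $D_{j-1}+P_{j-1}(\ba'')\ge P_{j-1}(\ba')$, so every term containing $\Phi'$ or $\Psi'$ in the derivatives with respect to $y$ and $z$ is nonnegative. Dropping these terms gives
\[
\partial_y\ge\lambda_j\big[\Phi(y)+(1-\Phi(y))\Psi(\ba'_\last)\big],\qquad \partial_z\ge\lambda_j\Psi(y)\Psi(\ba''_\last).
\]
There are three cases.
\begin{itemize}
\item If $\frac12\le y\le\frac34$, then $\Phi(y)=1$ and $y$ is a witness.
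\item Suppose $y<\frac12$. If $\ba'_\last\ge\frac34$, then $y$ is a witness. Otherwise, note that as a function of $(\ba',\ba'')$ our function is $P_{j-1}(\ba')+\omega'\Psi(\ba'_\last)$ plus a constant, with $\omega'\ge0$. The induction hypothesis gives a witness in $\ba'$, and all derivatives in $\ba''$ vanish.
\item Suppose $y>\frac34$. If $\ba''_\last\ge\frac34$, then $z$ is a witness. Otherwise, note that as a function of $(\ba',\ba'')$ our function is $P_{j-1}(\ba'')+\lambda_j(2+z)\Psi(\ba''_\last)$ plus a constant. The induction hypothesis gives a witness in $\ba''$, and all derivatives in $\ba'$ vanish.
\end{itemize}

Part (iii) is trivial at depth $0$. If leaf $t$ lies in $\ba'$, then $\Phi(y)=\Psi(y)=\Psi(\ba'_\last)=0$ at both points. Hence $P^\circ_j=P^\circ_{j-1}(\ba')$ and the leaves of $\ba''$ have weight zero. If leaf $t$ lies in $\ba''$, then $\Psi(\ba''_\last)=0$ at both points. Hence $z$ drops out, and $\ba''$ enters only through $P^\circ_{j-1}(\ba'')$ and its own weights. In either case the induction hypothesis completes the proof.
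\end{proof}

Fix a depth $h\ge1$ with $4h\le n$, and put
\[
T\triangleq2^h,\qquad d'\triangleq\lfloor n/(4h)\rfloor,\qquad d\triangleq n-2hd'\ge n/2 .
\]
Split $x\in\R^n$ into blocks $x^0\in\R^d$ and $x^1,\dots,x^{2h}\in\R^{d'}$, one per register. Let $\psi(v)\triangleq\sqrt{1+\|v\|^2}$ and $\rho(v)\triangleq\nabla\psi(v)=v/\psi(v)$. The Jacobian of $\rho$ is $(I-\rho\rho^\top)/\psi$, and the first two derivatives of $\rho$ are bounded by a universal constant.

To each entry $i$, lying in register $\pi$, attach a \emph{hidden vector} $u_i$ and set $a_i(x)\triangleq u_i^\top\rho(x^\pi/\varrho_\pi)$. The hidden vector of leaf $t$ is written $u^{(t)}$. We call the hidden vectors \emph{admissible} if all their norms lie in $[0.9,1.1]$. Define
\begin{gather*}
H(x)\triangleq\Omega(x)-P_h(\ba(x)),\qquad \Omega(x)\triangleq\frac1{30}\sum_{\pi=0}^{2h}\varrho_\pi\,\psi(x^\pi/\varrho_\pi),\\
W(x;\zeta_1,\dots,\zeta_T)\triangleq\sum_{t=1}^Tw_t(\ba(x))\,\zeta_t^\top\rho(x^0).
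\end{gather*}

\begin{lemma}[Properties of the embedding]\label{lem:embed}
There is a universal constant $C_0\ge1$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item If all $u_i$ and $\zeta_t$ have norm at most $2$, then $\|\nabla^2H\|$, $\|\nabla_xW\|$ and $\|\nabla_x^2W\|$ are at most $C_0$ on $\R^n$, and $H(0)-\inf H\le28T$.
\item If the hidden vectors are admissible and $\ba_\last(x)<\frac34$, then $\|\nabla H(x)\|\ge1/60$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The gap bound follows from Lemma~\ref{lem:chain}(i) and $\Omega\ge\Omega(0)$.

Let $b_j$ and $b'_j$ be the suprema of the norms of the gradient and Hessian of $P_j$ with respect to $x$, over all subchains of depth $j$. Both $b_0$ and $b_0'$ are at most $C$. The entries $y,z,\ba'_\last,\ba''_\last$ lie in registers of radius $\lambda_j$ or $\frac23\lambda_j$. Hence $\Psi(y)$ and $U$ have gradients of norm at most $C/\lambda_j$ and Hessians of norm at most $C/\lambda_j^2$. In \eqref{eq:P}, the two copies of $P_{j-1}$ enter through a convex combination. The product rule and $D_{j-1}\le C2^j$ therefore give
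\[
b_j\le b_{j-1}+\frac{C2^j}{\lambda_j}+C,\qquad b'_j\le b'_{j-1}+\frac{Cb_{j-1}}{\lambda_j}+\frac{C2^j}{\lambda_j^2}+\frac C{\lambda_j}.
\]
It follows that $b_j\le C(4/3)^j$ and then that $b_j'\le b'_{j-1}+C(8/9)^j$, so $b_h'\le C$. Also $\|\nabla^2\Omega\|\le1$.

The function $W$ is bounded by $2$ and is built from the same convex combinations with no further terms. Its recursions are $b_j\le b_{j-1}+C/\lambda_j$ and $b'_j\le b'_{j-1}+Cb_{j-1}/\lambda_j+C/\lambda_j^2$, and both sequences are bounded.

(ii) Let $i$ be a witness and $\pi$ its register, and evaluate $\psi$ and $\rho$ at $x^\pi/\varrho_\pi$. Put $\hat u\triangleq u_i/\|u_i\|$ and $\hat a\triangleq\hat u^\top\rho\in[-1,\frac56]$. Then
\[
v\triangleq30\,\nabla_{x^\pi}H(x)=\rho-\theta(\hat u-\hat a\rho),\qquad\text{where }\ \theta\triangleq\frac{30\|u_i\|\,\partial_iP_h}{\varrho_\pi\psi}\ge\frac{27}\psi .
\]
If $\theta\ge6$, then $-\hat u^\top v\ge6(1-\hat a^2)-\hat a\ge1$, because the middle expression is concave and equals $1$ at $\hat a=-1$ and at $\hat a=\frac56$. If $\theta<6$, then $\psi^2>20$, and $\|\rho\|^2=1-\psi^{-2}$ gives $\rho^\top v=1-(1+\theta\hat a)\psi^{-2}\ge\frac12$. In both cases $\|v\|\ge\frac12$.
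\end{proof}

\subsection{The information in a call}

Fix noise levels $1\le\kappa\le\tau$. A sample is $\xi=(\zeta_0,\zeta_1,\dots,\zeta_T)$, where $\zeta_0\in\R^n$, $\zeta_1,\dots,\zeta_T\in\R^d$, and all coordinates are independent $\mathcal N(0,1/d)$. Let $\bar\zeta_t$ equal $\zeta_t$ if $\|\zeta_t\|\le2$ and $0$ otherwise, and define
\begin{equation}\label{eq:Fhat}
\hat F(x,\xi)\triangleq H(x)-\kappa\,W(x;\bar\zeta_1,\dots,\bar\zeta_T)+\tau\,\zeta_0^\top x .
\end{equation}
The linear term obscures first gradients. Differences of function values can cancel it, but they still contain the smaller noise $\kappa W$.

By symmetry, $\hat F$ and $\nabla\hat F$ have means $H$ and $\nabla H$. For admissible hidden vectors, Lemma~\ref{lem:embed} shows that
\begin{equation}\label{eq:class}
\nabla\hat F(\bullet,\xi)\text{ is $2C_0\kappa$-Lipschitz for every $\xi$},\qquad \E\|\nabla\hat F(x,\xi)-\nabla H(x)\|^2\le(2C_0\tau)^2 .
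\end{equation}

Now draw the hidden vectors independently: uniformly on the unit sphere for keys, and from $\mathcal N(0,I/d)$ for leaves. We use two standard tail bounds. First, $\PP(u_i^\top v\ge\frac14)\le e^{-d'/32}$ whenever $\|v\|\le1$. Second, the norm of an $\mathcal N(0,I/d)$ vector in $\R^d$ lies outside $[0.9,1.1]$ with probability at most $2e^{-d/250}$.

For $t=1,\dots,T$, define the surrogate
\[
\hat F^t(x,\xi)\triangleq\Omega(x)-P_h^\circ(\ba^{<t}(x))-\sum_{t'\le t}w_{t'}(\ba^{<t}(x))\,\big(u^{(t')}+\kappa\zeta_{t'}\big)^{\!\top}\rho(x^0)+\tau\,\zeta_0^\top x .
\]
It involves no hidden vector that comes after leaf $t$. It depends on $u^{(t)}$ only through a term linear in $u^{(t)}+\kappa\zeta_t$.

Consider a method that makes at most $Q$ calls. After relabeling, it uses only $\xi_1,\dots,\xi_Q$. Its \emph{simulated run} keeps a counter $t$, initially $1$. When a call is made at $x$, the counter is increased by one if $(u^{(t)})^\top\rho(x^0)\ge\frac14$. The run halts if the counter exceeds $T$. Otherwise the call is answered from $\hat F^t$, using the updated counter.

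We assign a \emph{charge} to each call:
\begin{center}
\begin{tabular}{ll}
function value: & $\kappa^{-2}$,\\
repeated gradient: & $n\kappa^{-2}$,\\
first gradient: & $nC_0^2\tau^{-2}+\kappa^{-2}\cdot\#\{\text{earlier function values of the same sample}\}$.
\end{tabular}
\end{center}
The last term accounts for a method that learns part of $\zeta_0$ before spending its gradient. Stage $t$ is called \emph{cheap} if the counter passes beyond $t$ and the calls answered from $\hat F^t$ have total charge at most $d/2560$.

\begin{lemma}[Cost of one stage]\label{lem:stage}
Each stage is cheap with probability at most $1/40+Qe^{-d/128}$.
\end{lemma}
\begin{proof}
Fix $t$ and write $u\triangleq u^{(t)}$. Modify the simulated run by freezing the counter once it reaches $t$, and by stopping instead of answering any call that would raise the charge of stage $t$ above $d/2560$. If stage $t$ is cheap, then the modified run issues a call at a point with $u^\top\rho(x^0)\ge\frac14$. We bound the probability of this event.

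\emph{Step 1: the posterior.} Let $\zeta_{l,t}$ and $\zeta_{l,0}$ be the components of $\xi_l$, and consider the standard Gaussian vector
\[
\mathbf Z\triangleq\sqrt d\,\big(u,\ (\zeta_{l,t},\zeta_{l,0})_{l\le Q}\big).
\]
Let $\mathcal G_0$ be generated by all the other random variables, including the seed of the method. Let $\mathcal G_q$ also contain the first $q$ answers of the modified run; the filtration stays constant after the run stops. Call $q$ is $\mathcal G_{q-1}$-measurable, and its answer is an affine function of $\mathbf Z$ with $\mathcal G_{q-1}$-measurable coefficients. By induction on $q$, the law of $\mathbf Z$ given $\mathcal G_q$ is therefore $\mathcal N(\Pi_q\mathbf Z,I-\Pi_q)$, where $\Pi_q$ is the orthogonal projector onto the span of the linear functionals observed so far. Writing $\bar u_q\triangleq\E[u\mid\mathcal G_q]$ and $\Pi^{uu}$ for the leading $d\times d$ block of $\Pi_Q$, we obtain
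\begin{equation}\label{eq:post}
\E\|\bar u_Q\|^2=\E\|u\|^2-\E\big[\operatorname{tr}\operatorname{Cov}(u\mid\mathcal G_Q)\big]=\E[\operatorname{tr}\Pi^{uu}]/d .
\end{equation}

\emph{Step 2: the trace is at most the charge.} Every functional observed from sample $l$ has the form
\[
p^\top(u+\kappa\zeta_{l,t})+\tau\,(p')^\top\zeta_{l,0},
\]
with $p=0$ before stage $t$. Up to scaling, its coefficient vector is $(p,v)$, where $v$ equals $(\kappa p,\tau p')$ on the coordinates of sample $l$ and vanishes elsewhere. Thus $p=\mathsf Mv$, where the linear map $\mathsf M$ adds the $\zeta_{l,t}$-blocks of $v$ over $l$ and divides by $\kappa$.

Let $\mathcal V_l$ be the span of the vectors $v$ that come from sample $l$. These spaces are mutually orthogonal, and the range of $\Pi_Q$ is $\{(\mathsf Mv,v)\mid v\in\bigoplus_l\mathcal V_l\}$. Let the columns of a matrix $O$ consist of orthonormal bases of the spaces $\mathcal V_l$, and put $Y\triangleq\mathsf MO$. Then $\Pi^{uu}=Y(I+Y^\top Y)^{-1}Y^\top$, so
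\[
\operatorname{tr}\Pi^{uu}\le\operatorname{tr}(YY^\top)=\sum_{v\text{ a column of }O}\|\mathsf Mv\|^2 .
\]
Each column belongs to one sample and contributes at most $\kappa^{-2}$. We choose the basis of $\mathcal V_l$ as follows.
\begin{itemize}
\item Suppose the first gradient of sample $l$ is not answered in stage $t$. Begin with a basis for the vectors from earlier stages, on which $\mathsf M$ vanishes. Completing it takes at most one column per function value and $n$ columns per repeated gradient of sample $l$ in stage $t$.
\item Suppose the first gradient of sample $l$ is answered in stage $t$, at a point $x$. Its functionals have $p=-A^\top p'$ with $p'\in\R^n$, where $A$ is the linear map
\[
\zeta\mapsto\nabla_x\big[w_t(\ba^{<t}(x))\,\zeta^\top\rho(x^0)\big].
\]
The weights depend only on the keys. Applying Lemma~\ref{lem:embed}(i) with the hidden vectors of the leaves and of the later keys set to zero gives $\|A\|\le C_0$. Begin with a basis for the corresponding $n$-dimensional space of vectors $v$. On this space $\|\mathsf Mv\|\le C_0\|v\|/\tau$, so it contributes at most $nC_0^2\tau^{-2}$. Completing the basis takes at most one column per function value of sample $l$, from this or an earlier stage, and $n$ columns per repeated gradient.
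\end{itemize}
In both cases the contribution is at most the charge of sample $l$ in stage $t$. Hence $\operatorname{tr}\Pi^{uu}\le d/2560$.

\emph{Step 3: the probability of a hit.} By \eqref{eq:post} and Doob's maximal inequality, $\PP(\max_q\|\bar u_q\|\ge\frac18)\le64/2560=1/40$. If call $q$ is made at $x$, then given $\mathcal G_{q-1}$ the variable $(u-\bar u_{q-1})^\top\rho(x^0)$ is centered Gaussian with variance at most $1/d$. It reaches $\frac18$ with probability at most $e^{-d/128}$. A union bound over the calls finishes the proof.
\end{proof}

\begin{lemma}[Cost of the chain]\label{lem:total}
Suppose that $d'\ge250\log(50nT^2\tau^2)$, and let
\[
\mathsf C\triangleq\frac{C_0^2\,\mathsf S}{\tau^2}+\frac{2\,\mathsf V}{n\kappa^2}.
\]
If a method satisfies $\E[\mathsf C]\le T/40960$ on \eqref{eq:Fhat} for every admissible choice of hidden vectors, then $\E\|\nabla H(\hat x)\|\ge1/120$ for some admissible choice.
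\end{lemma}
\begin{proof}
Truncate the method: let it stop and output $0$ before any call that would make $\mathsf C>T/10240$. Each call raises $\mathsf C$ by at least $1/(n\tau^2)$. The truncated method thus makes at most $Q$ calls, for an integer $Q$ with $Q+1\le nT\tau^2$.

Consider its simulated run. A function value is charged at most twice, so the total charge is at most $n\mathsf C\le dT/5120$. If the counter exceeds $T$, at least $T/2$ stages must therefore be cheap. By Lemma~\ref{lem:stage} and the hypothesis on $d'\le d$, each stage is cheap with probability at most $1/20$. Markov's inequality shows that the counter exceeds $T$ with probability at most $1/10$.

Call the simulated run \emph{exceptional} if one of the following occurs:
\begin{enumerate}[label=(\alph*),nosep]
\item some $u^{(t)}$ or $\zeta_{l,t}$, with $t\ge1$ and $l\le Q$, has norm outside $[0.9,1.1]$;
\item a call or the output is issued at a point $x$ while the counter equals $t$, and $a_i(x)\ge\frac14$ for some entry $i$ after leaf $t$.
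\end{enumerate}
Up to the moment described in (b), the simulation has not used $u_i$. The two tail bounds thus show that the run is exceptional with probability at most
\[
2T(Q+1)e^{-d/250}+3T(Q+1)e^{-d'/32}\le5nT^2\tau^2e^{-d'/250}\le1/10 .
\]

Suppose that the run is not exceptional and that the counter never exceeds $T$. Whenever a call at $x$ is answered from $\hat F^t$, leaf $t$ and all later entries are less than $\frac14$ in a neighborhood of $x$. By Lemma~\ref{lem:chain}(iii), $\hat F^t=\hat F$ in that neighborhood. The simulated run therefore coincides with the true run. The last entry of the chain comes after every leaf, so $\ba_\last(\hat x)<\frac14$, and Lemma~\ref{lem:embed}(ii) gives $\|\nabla H(\hat x)\|\ge1/60$.

The hidden vectors are admissible with probability at least $9/10$. Hence there is an admissible choice for which the truncated method achieves $\|\nabla H(\hat x)\|<1/60$ with probability at most $2/9$. For this choice, truncation affects the run with probability at most $1/4$, by Markov's inequality. The original method thus has $\|\nabla H(\hat x)\|\ge1/60$ with probability at least $1/2$.
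\end{proof}

\subsection{The trade-off}

Theorem~\ref{thm:upper} and Lemma~\ref{lem:total} now combine into the main result.

\begin{theorem}\label{thm:main}
There are universal constants $c_1,C_1>0$ such that the following hold whenever $0<\epsilon\le c_1\min\{\sigma,L\Delta/\sigma\}$. Let $S,V\ge0$, and let $\mathcal B$ be as in \eqref{eq:B}.
\begin{enumerate}[label=(\roman*)]
\item If $\mathcal B(S,V)\ge C_1$, then $(S,V)$ is $\epsilon$-sufficient, by a method that repeats no gradient.
\item If $\mathcal B(S,V)\le c_1$ and $n\ge C_1\log^2(L\Delta/\epsilon^2)$, then $(S,V)$ is not $\epsilon$-sufficient, even for problems with $r\equiv0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $K_0\triangleq L\Delta/\epsilon^2$ and $\nu\triangleq\sigma/\epsilon$. For $c_1\le1$ we have $1/c_1\le\nu\le K_0$, and
\[
K_0\,\mathcal B(S,V)=\max\left\{\frac S{\nu^2},\ \frac1\nu\sqrt{\frac{SV}n},\ \frac V{n\nu}\right\}.
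\]

(i) Run Algorithm~\ref{alg} with $s=1/L$ and $\alpha=\beta=\frac12$. Then $s=\bar t$, so $J=0$ and $\Gamma$ is universal. The test \eqref{eq:armijo} always succeeds, and we omit it together with its batch. Take
\[
K=\lceil3\Gamma K_0\rceil,\qquad N=\lceil3\Gamma\nu^2\rceil,\qquad \eta^2=\epsilon^2/(3\Gamma L^2).
\]
By Theorem~\ref{thm:upper}, there is a universal $C$ such that the pairs
\begin{equation}\label{eq:pairs}
(CK_0\nu^2,\ 0)\qquad\text{and}\qquad(CK_0\nu^2/m,\ CnK_0m),\quad m=1,\dots,\lceil\nu\rceil,
\end{equation}
are $\epsilon$-sufficient.

Next take $m=\lceil\nu\rceil$ and replace each gradient by $\nabla^\mu F$ with $\mu=\eta/\sqrt n$, at a cost of $2n$ function values. By \eqref{eq:fd}, this adds at most $L\eta$ to the tracking error in Lemma~\ref{lem:track}, which changes only constants. After enlarging $C$, the pair $(0,CnK_0\nu)$ is therefore $\epsilon$-sufficient too.

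Now let $\mathcal B(S,V)\ge2C$. If $S\ge CK_0\nu^2$ or $V\ge CnK_0\nu$, we are done. Otherwise $SV\ge4C^2nK_0^2\nu^2$. The integer $m\triangleq\lceil CK_0\nu^2/S\rceil$ is then at most $2CK_0\nu^2/S$, so $CnK_0m\le V$, and in particular $m<\nu$. The corresponding pair in \eqref{eq:pairs} fits within $(S,V)$.

(ii) Let $\gamma\triangleq240\epsilon$ and $\tau\triangleq\sigma/(2C_0\gamma)$. Then $\tau\asymp\nu$, and $1\le\tau\le K_0$ when $c_1$ is small. Let $\kappa$ be the point of $[1,\tau]$ nearest to $\tau\sqrt{V/(nS)}$, with $\kappa=\tau$ if $S=0$. Checking the three possible positions of this point gives
\begin{equation}\label{eq:kappa}
\frac{\kappa S}{\tau^2}+\frac V{n\kappa}\le2\max\left\{\frac S{\tau^2},\ \frac1\tau\sqrt{\frac{SV}n},\ \frac V{n\tau}\right\}\lesssim K_0\,\mathcal B(S,V).
\end{equation}
Put $\Lambda\triangleq2C_0\kappa\gamma/L\le\sigma/L$, and let $T=2^h$ be the largest power of two not exceeding $\Delta/(28\gamma\Lambda)$. Since $\epsilon\le c_1L\Delta/\sigma$, we have $h\ge1$ for small $c_1$. Also $T\asymp K_0/\kappa$ and $T\le K_0$. Define
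\[
F(x,\xi)\triangleq\gamma\Lambda\,\hat F(x/\Lambda,\xi).
\]
By \eqref{eq:class} and Lemma~\ref{lem:embed}(i), this problem satisfies Assumptions~\ref{a1}--\ref{a3} for every admissible choice of hidden vectors. Calls to $F$ and to $\hat F$ are equivalent.

We check the dimension hypothesis of Lemma~\ref{lem:total}. Since $h\le2\log K_0\le2\sqrt{n/C_1}$, we have $d'\ge\sqrt{C_1n}/8-1$. On the other hand, $\log(50nT^2\tau^2)\le\log(50n)+4\log K_0\lesssim\sqrt n$. The hypothesis thus holds once $C_1$ is large.

If $\E[\mathsf S]\le S$ and $\E[\mathsf V]\le V$, then \eqref{eq:kappa} gives $\E[\mathsf C]\lesssim T\,\mathcal B(S,V)$. Hence $\E[\mathsf C]\le T/40960$ for small $c_1$. Lemma~\ref{lem:total} now supplies a problem on which $\E\|g(\hat x)\|\ge\gamma/120=2\epsilon$.
\end{proof}

\begin{corollary}\label{cor}
Let $\epsilon$ and $n$ be as in Theorem~\ref{thm:main}(ii). The worst-case expected cost of achieving $\E\|G_{1/L}(\hat x)\|\le\epsilon$ is as follows.
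\begin{enumerate}[label=(\roman*)]
\item For methods that differentiate each sample at most once, the optimal number of calls is
\[
\Theta\left(\frac{L\Delta\sigma}{\epsilon^3}\,\min\Big\{\sqrt n,\ \frac\sigma\epsilon\Big\}\right).
\]
If each sample is also limited to $q$ function values, for a fixed $q\ge4$, the optimal number of samples has the same order, with constants depending on $q$.
\item With first gradients alone, the optimal number of calls is $\Theta(L\Delta\sigma^2\epsilon^{-4})$. With function values alone, it is $\Theta(nL\Delta\sigma\epsilon^{-3})$.
\item Every method needs $\Omega(L\Delta\sigma\epsilon^{-3})$ calls, even if gradients may be repeated at unit cost.
\end{enumerate}
\end{corollary}
\begin{proof}
For the lower bounds, apply Theorem~\ref{thm:main}(ii) to a method of expected cost $Q$. Take $(S,V)=(Q,Q)$ or $(Q,qQ)$ in (i), $(Q,0)$ or $(0,Q)$ in (ii), and $(Q,nQ)$ in (iii). The upper bound in (i) is \eqref{eq:pairs}: use the first pair if $\sqrt n\ge\nu$, and $m=\lceil\nu/\sqrt n\rceil$ otherwise. These methods take at most four function values from any sample. The upper bounds in (ii) follow from Theorem~\ref{thm:main}(i).
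\end{proof}

\section{Conclusion}

We have determined, up to universal constants, which budgets of gradients and function values suffice to find a stationary point of \eqref{eq:problem} when each sample is differentiated once. The order $\epsilon^{-4}$ proved for \textbf{SLAM} cannot be improved when $n\gtrsim\sigma^2/\epsilon^2$. In lower dimension, a few function values per sample reduce it to $\sqrt n\,\epsilon^{-3}$, and this order is optimal. It is attained without knowledge of $L$, $\sigma$ or $\Delta$, without a bound on the gradient, and without Lipschitz continuity of $r$.

Two cases remain open. The lower bound does not cover dimensions below order $\log^2(L\Delta/\epsilon^2)$. The upper bound evaluates samples away from the search path, and we do not know whether the same order is attainable when all function values must lie on that path.

\begin{thebibliography}{99}
\small

\bibitem{ACD} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Transactions on Information Theory}, 59(1):472--481, 2013.

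\bibitem{Arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{Bennett} C.~H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM Journal on Computing}, 18(4):766--776, 1989.

\bibitem{Carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem{VAMO} J.~Chen and Z.~Ma. VAMO: Efficient large-scale nonconvex optimization via adaptive zeroth order variance reduction. Preprint, 2025.

\bibitem{Chen} Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

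\bibitem{SPIDER} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.

\bibitem{GLZ} S.~Ghadimi, G.~Lan, and H.~Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \emph{Mathematical Programming}, 155:267--305, 2016.

\bibitem{Ji} K.~Ji, Z.~Wang, Y.~Zhou, and Y.~Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. In \emph{ICML}, 2019.

\bibitem{SARAH} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.

\bibitem{Peng} Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

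\bibitem{Vaswani} S.~Vaswani, A.~Mishkin, I.~Laradji, M.~Schmidt, G.~Gidel, and S.~Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. In \emph{NeurIPS}, 2019.

\bibitem{WSX25} Q.~Wang, U.~V. Shanbhag, and Y.~Xie. A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals. arXiv:2512.14979, 2025.

\bibitem{WSX26} Q.~Wang, U.~V. Shanbhag, and Y.~Xie. A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals: Weakening boundedness of gradient. arXiv:2610.37947, 2026.

\bibitem{Xia} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

\bibitem{Zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

\end{thebibliography}
\end{document}
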